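# How Many Layers Does an Anonymous Message-Passing GNN Need for a Weisfeiler-Lehman Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Guo, Wei and Su showed that a message-passing graph neural network (MPGNN) with input-independent parameters needs depth $\Omega(D+\frac{m}{wp})$ to simulate one Weisfeiler-Lehman (WL) step without error. Here the graphs have $n$ nodes, $m$ edges and diameter $D$, and messages have $wp$ bits. For $C$ colors they achieved depth $O(D+\frac{m\log C}{wp})$ using a root and port numbers, and they left the anonymous model open. We show that for polynomially many colors and every message size, the optimal depth of an anonymous MPGNN is
$$\Theta\left(D+\frac{m\log(2n^2/m)}{wp}\right).$$
This strengthens both earlier bounds and shows that a root and ports save at most a constant factor in the worst case. Simulating $h$ steps adds only a term $\min\{h,n\}$, which is also necessary. For failure probability $p_f$, we prove that depth $\Omega(D+\frac{n}{wp})$ is required for polynomial-size color sets up to a constant fraction of $n^2/p_f$, the size at which one layer is known to suffice. An anonymous construction matches this bound up to a factor $\log(n/p_f)$.

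## 1 Introduction

The WL test is the usual benchmark for the expressive power of MPGNNs [1, 2]. With random parameters, short messages are enough to reproduce it with high probability on any fixed graph [3]. Cui et al. [4] asked what it costs to reproduce one step *obliviously*, with parameters fixed in advance and new colors drawn from a bounded set. Their main theorem shows that an error-free simulator needs global communication, because distant nodes must agree on the names of the new colors.

Their bounds leave three questions. The deterministic lower and upper bounds differ by a factor $\log C$. The constructions for small color sets route information along a spanning tree, which an anonymous network cannot build in general. In the randomized setting, the cost between $C=\Theta(n)$ and $C=\Theta(n^2/p_f)$ is not determined. The last two questions are posed explicitly in [4, Section 5].

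We settle the first two for polynomial-size color sets, and the third up to a logarithmic factor. Table 1 compares the results. The main result is the matching pair of Theorems 3.1 and 3.2.

**Table 1.** Depth of oblivious simulation of one step, where $\Lambda=m\log(2n^2/m)$. The theorems give the exact parameter ranges.

| Setting | Cui et al. [4] | This paper |
|---|---|---|
| Zero error, lower bound | $\Omega(D+\frac{m}{wp})$ | $\Omega(D+\frac{\Lambda}{wp})$ (Thm. 3.1) |
| Zero error, upper bound | $O(D+\frac{m\log C}{wp})$, root and ports | $O(D+\frac{\Lambda+n\log C}{wp})$, anonymous (Thm. 3.2) |
| Bounded error, lower bound | $\Omega(D+\min\{\log^*n,\frac{n}{wp}\})$ for $C=\Theta(n)$ | $\Omega(D+\frac{n}{wp})$ for $C\le cn^2/p_f$ (Thm. 3.5) |
| Bounded error, upper bound | $O(D+\frac{\log C+n\log(n/p_f)}{wp})$, root and ports | $O(D+\frac{n\log(n/p_f)}{wp})$, anonymous (Thm. 3.6) |

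## 2 Preliminaries and Problem Setup

We use the model of [4].

### 2.1 Notation

Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. Throughout, $n$ is sufficiently large, $n\le m\le n^2$, $3\le D\le n$ and $C\ge n$. The family $\mathcal G(n,m,D)$ consists of all connected simple graphs with at most $n$ nodes, at most $m$ edges and diameter at most $D$. We put
$$\Lambda=m\log(2n^2/m).$$
Clearly $\Lambda\ge m$. Since $\Lambda$ is concave in $m$, checking $m=n$ and $m=n^2$ also gives $\Lambda\ge n\log(2n)$.

### 2.2 Message-Passing Graph Neural Networks

An *anonymous* MPGNN initializes each node with its input color and applies $d$ layers
$$X_u^{(t)}=\mathrm{UPD}^{(t)}\Big(X_u^{(t-1)},\{\!\{\mathrm{MSG}^{(t)}(X_v^{(t-1)}):v\in N(u)\}\!\}\Big).$$
Each final state is then decoded into a color in $[C]$. A message has $w$ coordinates of $p$ bits, and we treat it as a string of $b=wp$ bits. As in [4], there is no restriction on local memory or local functions.

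In the stronger *rooted, port-aware* model, one node is marked. Every node can also tell its incident edges apart and send a different $b$-bit message along each.

### 2.3 Weisfeiler-Lehman Test

For a graph with a coloring $\chi$, define
$$\tau_0(u)=\chi(u),\qquad \tau_{h+1}(u)=\big(\tau_h(u),\{\!\{\tau_h(v):v\in N(u)\}\!\}\big).$$
These nested objects can be compared across graphs, and $\tau_1(u)$ is the *WL-type* of $u$. When $\chi$ is constant we write $\chi^{(h)}$ for $\tau_h$. A pair $(G,\chi)$ with $\chi:V(G)\to[C]$ is a *valid instance* if $\chi$ induces the same partition as some $\chi^{(t)}$.

### 2.4 Problem Setup

A network *simulates $h$ steps* on $(G,\chi)$ if two nodes get the same output exactly when they have the same value of $\tau_h$. The problem studied in [4] is the case $h=1$.

A *deterministic oblivious* simulator for a family is a single network that is correct on every valid instance in the family. A *randomized oblivious* simulator chooses its parameters from an input-independent $R$-bit seed. It must fail with probability at most $p_f$ on each valid instance. When $p_f=0$, fixing a seed in the support gives a deterministic simulator, so we treat these two cases as one.

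## 3 Oblivious Simulation Results

### 3.1 The Deterministic and Zero-Error Cases

We begin with the lower bound.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following holds whenever $\log C\le c_0\Lambda$. For every $h\ge1$, a deterministic oblivious MPGNN that simulates $h$ steps on $\mathcal G(n,m,D)$ over $[C]$ has depth*
$$d=\Omega\left(D+\frac{m\log(2n^2/m)}{wp}\right),$$
*even in the rooted, port-aware model. The hard graphs have $\Theta(n)$ nodes, $\Theta(m)$ edges and diameter $\Theta(D)$.*

For $m\le n^{2-\Omega(1)}$, the communication term exceeds that of [4, Theorem 3.1] by a factor $\Theta(\log n)$. The hypothesis on $C$ is also weaker than their $\log C=o(m)$.

Appendix A contains the proof. From [4] we take the reduction from Equality across a path and the use of padded degrees as colors. Related cut arguments give quadratic bounds for detecting identical subgraphs [5] and for computing isomorphism classes [6]. The gain comes from an unbalanced gadget. Only $O(\sqrt m)$ nodes receive prescribed degrees, while $\Theta(n)$ nodes each choose a few of them as neighbors. Each such edge then carries $\Omega(\log(2n^2/m))$ bits.

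For the upper bound, anonymity causes two difficulties. There may be no node that can act as a root. Moreover, a node receiving long messages in pieces cannot tell which pieces came from the same neighbor. Blanc et al. [7] address the second difficulty for one-bit messages in dynamic networks, where they collect a set of $O(\log n)$-bit inputs in $O(n^2\log n)$ rounds. For our problem, neither difficulty costs more than a constant factor.

**Theorem 3.2.** *For all $w,p,h\ge1$, there is a deterministic oblivious anonymous MPGNN of depth*
$$d=O\left(\min\{h,n\}+D+\frac{m\log(2n^2/m)+n\log C}{wp}\right)$$
*that simulates $h$ steps on $\mathcal G(n,m,D)$ over $[C]$. It is correct on every input coloring, valid or not. Each update uses only the sum of the incoming messages, viewed as $0/1$ vectors.*

Since $\Lambda+n\log C=O(m\log C)$, the case $h=1$ is never worse than the rooted bound of [4, Theorem 3.2]. For $m=\Theta(n^2)$ and polynomial $C$, it saves a factor $\Theta(\log n)$ in the communication term.

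The proof, in Appendix B, uses no routing. In every layer each node broadcasts a random hash of its whole history. Summing random hashes is the mechanism of Aamand et al. [3]. We show that when histories are kept, a collision only delays the refinement. The failure probability therefore falls as $2^{-\Omega(dwp)}$, even for one-bit messages. A union bound over *pairs* of instances then yields one network in which every node's history determines the set of all types in the graph. Each node outputs the rank of its own type in that set.

**Corollary 3.3.** *Let $h\ge1$, and consider deterministic oblivious anonymous simulation of $h$ steps on $\mathcal G(n,m,D)$ over $[C]$.*

1. *If $\log C=O(\Lambda/n)$, and in particular if $C\le n^{O(1)}$, the optimal depth is $\Theta\big(\min\{h,n\}+D+\frac{\Lambda}{wp}\big)$.*
2. *If correctness is required on all input colorings, then for every $C\ge n$ the optimal depth is $\Theta\big(\min\{h,n\}+D+\frac{\Lambda+n\log C}{wp}\big)$.*

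In particular, when $wp=O(\log n)$ and $C$ is polynomial, one step is as expensive as the entire WL test, up to a constant factor.

### 3.2 The Bounded-Error Randomized Case

With enough colors, a small failure probability removes the need for global communication.

**Lemma 3.4** ([4, Theorem 3.4]). *If $C\ge\lceil 3n^2/(2p_f)\rceil$ and $wp\ge\lceil\log C\rceil$, a randomized oblivious anonymous MPGNN of depth $1$ simulates one step on graphs with at most $n$ nodes, with failure probability at most $p_f$.*

We show that this number of colors is necessary for shallow networks with short messages, up to a constant factor.

**Theorem 3.5.** *For every constant $a\ge1$ there is $c>0$ such that the following holds. Let $0\le p_f\le1/6$, $n\le C\le n^a$ and $p_fC\le cn^2$. A randomized oblivious MPGNN that simulates one step on $\mathcal G(n,n,D)$ over $[C]$ with failure probability at most $p_f$ has depth*
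$$d=\Omega_a\left(D+\frac{n}{wp}\right),$$
*even in the rooted, port-aware model and with any number of random bits.*

Take $p_f$ inverse polynomial and $wp$ a sufficiently large multiple of $\log n$. A constant-factor increase in $C$ then lowers the optimal depth from $\Omega(n/\log n)$ to $1$. At constant diameter, the earlier lower bound was $\Omega(\log^*n)$, and it applied only to $C=\Theta(n)$ [4, Theorem 3.7].

The reduction in [4] transmits a $C$-bit mask of the output colors, which is too expensive for larger $C$. In Appendix C we instead bound the communication needed for relabeling itself. After little communication, a party cannot tell whether one of its types also occurs on the other side. It must therefore name most types by a rule common to both sides, and such a rule suffers birthday collisions. The first step uses the information-theoretic method developed for Disjointness [8, 9]. The second adapts the covering argument of Babai, Frankl and Simon [10].

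Finally, we remove the root and the ports from [4, Theorem 3.5].

**Theorem 3.6.** *For all $p_f\in(0,1)$ and $w,p\ge1$, there is a randomized oblivious anonymous MPGNN with*
$$d=O\left(D+\frac{n\log(n/p_f)}{wp}\right),\qquad R=O\left(\log\frac{n\log C}{p_f}\right)$$
*that simulates one step on $\mathcal G(n,n^2,D)$ over $[C]$ with failure probability at most $p_f$.*

The proof is in Appendix D. Nodes compute fingerprints of their types and then learn the set of all fingerprints. If a fingerprint fits in one message, pipelined flooding [11] does this. Otherwise the nodes run a linear recurrence, and each reads the fingerprints off the poles of its own generating function. Extracting global information from one node's linear iterates is an idea from finite-time consensus [12].

## 4 Discussion and Limitations

The quantity $\Lambda$ is, up to a constant factor, the number of bits needed to describe a graph in the family. An error-free simulator must in the worst case move that much information across one edge. Our construction shows that anonymous sum aggregation does so at the optimal rate.

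The results have three limitations. First, the network of Theorem 3.2 comes from the probabilistic method and decodes by a lookup table. The model permits this, but we give no computationally efficient version. Second, for valid instances with $\log C=\omega(\Lambda/n)$, we do not determine the optimal dependence on $C$. Third, the communication terms in Theorems 3.5 and 3.6 differ by a factor $\log(n/p_f)$.

## Appendix A. The Hard Graphs and Proof of Theorem 3.1

We use two standard facts [13]. A deterministic two-party protocol with at most $t$ bits of communication partitions the input pairs into at most $2^t$ rectangles, one for each transcript. Deciding Equality on a set $Z$ deterministically takes at least $\log|Z|$ bits.

### A.1 The Hard Graphs

**Construction.** Let $k,s\ge1$ and $q\ge2$ be integers, and put
$$M=q^s,\qquad r=1+2\lceil\sqrt k\rceil+sq,\qquad \ell=\min\{D-2,\lfloor n/2\rfloor\}.$$
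Then $r\ge s+4$ and $\ell\ge D/3$. We assume $r\le k$.

Split $\{0,\dots,r-1\}$ into the block $\{0\}$, two blocks of size $\lceil\sqrt k\rceil$, and $s$ blocks of size $q$. For $i\in[k]$ and $\xi\in[M]$, let $S(i,\xi)$ contain one element of each block. The two middle elements encode $i$, and the last $s$ encode $\xi$. Thus $S$ is injective, and each $S(i,\xi)$ has $s+3$ elements including $0$.

Alice holds $x\in[M]^k$ and Bob holds $y\in[M]^k$. Each side $\sigma\in\{A,B\}$ of the graph $G_{x,y}$ has a *hub* $z^\sigma$, *rows* $v_1^\sigma,\dots,v_k^\sigma$, *anchors* $u_0^\sigma,\dots,u_{r-1}^\sigma$, and $k+r$ *padding nodes*. The edges are added in three steps.

1. Join $v_i^A$ to $u_j^A$ for $j\in S(i,x_i)$, and join $v_i^B$ to $u_j^B$ for $j\in S(i,y_i)$. Let $L_j^\sigma$ be the number of rows adjacent to $u_j^\sigma$.
2. Let $T_j$ be the least integer with $T_j\ge\max\{L_j^A,L_j^B\}$ and $T_j\equiv k+j\pmod r$. Join $u_j^\sigma$ to the first $T_j-L_j^\sigma$ padding nodes on its side.
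3. Join each hub to every other node on its side. Connect the two hubs by a path with $\ell$ edges.

The numbers $T_j$ are distinct and smaller than $k+r$, and $T_0=k$.

**Analysis of Graph Parameters.** The graph has at most $8k+\ell+1$ nodes, and its diameter is $\ell+2\le D$. Since $\sum_jT_j\le2k(s+3)+r^2$ and $r\ge4$,
$$ks\le|E|=2\Big(2k+2r+\sum_jT_j\Big)+\ell\le4k(s+4)+3r^2+\ell.\tag{1}$$
A hub has degree $2k+2r+1$, and the anchor $u_j^\sigma$ has degree $T_j+1$. A row has degree $s+4\le k$. A padding node is not adjacent to $u_0^\sigma$, so its degree is at most $r\le k$.

**Analysis of WL Colors.**

**Lemma A.1.**

1. *Two rows, on the same side or on opposite sides, have the same $\chi^{(2)}$-color if and only if their sets $S(\cdot,\cdot)$ are equal.*
2. *For every $t\ge3$, $\chi^{(t)}(z^A)=\chi^{(t)}(z^B)$ if and only if $x=y$.*

*Proof.* Two nodes have the same $\chi^{(2)}$-color exactly when their multisets of neighbor degrees agree. For a row with set $S$, this multiset consists of the hub degree and the numbers $T_j+1$ for $j\in S$. The $T_j$ are distinct and common to both sides, which proves part 1.

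If $x=y$, an automorphism exchanges the hubs, so their colors agree in every round. Now suppose $x_i\ne y_i$. We check that no neighbor of $z^B$ has the $\chi^{(2)}$-color of $v_i^A$.

- Bob's rows are excluded by part 1.
- The row $v_i^A$ has a neighbor of degree $k+1$. On Bob's side only $u_0^B$ has that degree, and it is adjacent only to rows and the hub. This excludes Bob's anchors and padding nodes.
- The neighbor of $z^B$ on the path has degree $2$ or $2k+2r+1$, whereas $v_i^A$ has degree $s+4$.

Since $v_i^A$ is adjacent to $z^A$, the hubs differ in round $3$ and in all later rounds. ∎

The degree coloring takes values in $[n]\subseteq[C]$ and induces the partition of $\chi^{(1)}$. Hence it is a valid input whenever $G_{x,y}$ has at most $n$ nodes.

**Lemma A.2.** *Run a rooted, port-aware MPGNN of depth $d'$ on $G_{x,y}$ with the degree coloring and root $z^A$. Order the ports by a fixed order on node names. Alice and Bob can compute the outputs on their own sides with $2r\lceil\log(k+1)\rceil+2d'b$ bits of communication. If $d'<\ell$, the term $2d'b$ can be omitted.*

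*Proof.* They first exchange the numbers $L_j^\sigma$. Each party then knows its own side and the path, including colors and ports. They cut the path at one edge and exchange the two messages on that edge in every layer. If $d'<\ell$, no node on one side is within distance $d'$ of the other side. Each party can then compute its outputs alone. ∎

### A.2 Proof of Theorem 3.1

**Choice of Parameters.** Take
$$k=\lfloor n/100\rfloor,\qquad s=\Big\lceil\frac{m}{1000n}\Big\rceil,\qquad q=\Big\lfloor\frac{\sqrt m}{200s}\Big\rfloor.$$
If $m\ge1000n$, then $s\le m/(500n)$, so
$$q\ge2.5\,n/\sqrt m-1\ge1.5\,n/\sqrt m\ge(2n^2/m)^{1/2}.$$
Otherwise $s=1$, and $q\ge\lfloor\sqrt n/200\rfloor\ge(2n^2/m)^{1/4}$ for large $n$. In both cases $q\ge2$ and
$$k\log M=ks\log q=\Omega(\Lambda).\tag{2}$$
Also $r\le\sqrt m/200+\sqrt n/5+3\le\min\{k,\sqrt m/4\}$. The graph therefore has at most $n$ nodes. By (1), it has $\Omega(m)$ edges and at most $0.21m+3m/16+m/2\le m$ edges. Thus $G_{x,y}\in\mathcal G(n,m,D)$.

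**Lower Bound.** Apply the simulator twice, starting from the degree coloring. The first output is again a valid input. The second output induces the partition of $\chi^{(1+2h)}$, and $1+2h\ge3$. By Lemma A.1, comparing the outputs of the two hubs decides whether $x=y$. Lemma A.2 with $d'=2d$ gives
$$k\log M\le4db+O(\sqrt m\log n)+\lceil\log C\rceil+1,$$
where the term $4db$ can be omitted if $2d<\ell$.

We have $\sqrt m\log n=o(\Lambda)$. By (2), for a small enough $c_0$ the terms other than $4db$ sum to at most $\frac12k\log M$. Hence $2d\ge\ell\ge D/3$ and $4db\ge\frac12k\log M=\Omega(\Lambda)$. ∎

## Appendix B. Hashing Histories and Proofs of Theorem 3.2 and Corollary 3.3

### B.1 Hashing Histories

Given functions $f_1,\dots,f_d$ with values in $\{0,1\}^b$, consider the anonymous network
$$X_u^{(0)}=\chi(u),\qquad X_u^{(t)}=\Big(X_u^{(t-1)},\ \sum_{v\in N(u)}f_t\big(X_v^{(t-1)}\big)\Big),\tag{3}$$
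where the sum is taken in $\mathbb Z^b$. Degrees are below $n$, so each $f_t$ has a finite domain. We use the following observation.

> **(∗)** Let $f$ be a uniformly random function into $\{0,1\}^b$. Its sums over two different multisets agree with probability at most $2^{-b}$.

Indeed, choose an element whose multiplicities differ and fix $f$ on all other elements. At most one value of $f$ on the chosen element makes the sums equal.

A *pointed instance* is a triple $(G,\chi,u)$ with $G\in\mathcal G(n,m,D)$, an arbitrary coloring $\chi:V(G)\to[C]$, and $u\in V(G)$. Up to isomorphism, their number is at most
$$n^2C^n\sum_{j\le m}\binom{n^2}{j}\le n^2C^n(en^2/m)^m\le2^K,\qquad K:=3\Lambda+n\log C.$$

**Lemma B.1.** *For every $H\ge1$ there are $d=O(\min\{H,n\}+K/b)$ and functions $f_1,\dots,f_d$ such that, for all pointed instances $(G,\chi,u)$ and $(G',\chi',u')$,*
$$X_u^{(d)}=X_{u'}^{(d)}\ \Longrightarrow\ \tau_H(u)=\tau_H(u').$$

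*Proof.* Choose the $f_t$ independently and uniformly. Fix two pointed instances with $\tau_H(u)\ne\tau_H(u')$. Run (3) on their disjoint union, which has at most $2n$ nodes.

Let $\mathcal P_t$ be the partition of the nodes by their states $X^{(t)}$. States retain their history, so $\mathcal P_t$ refines $\mathcal P_{t-1}$. Let $\operatorname{ref}(\mathcal P)$ be the result of one WL step applied to a partition $\mathcal P$. This operator is monotone under refinement. Call $\mathcal P$ *stable* if $\operatorname{ref}(\mathcal P)=\mathcal P$. By assumption, $\operatorname{ref}^H(\mathcal P_0)$ separates $u$ from $u'$.

We define a number $g$ and a notion of *good* layer with two properties.

- (a) Conditional on $f_1,\dots,f_{t-1}$, layer $t$ fails to be good with probability at most $2^{-b/2}$.
- (b) If at least $g$ layers are good, then $\mathcal P_d$ refines $\operatorname{ref}^H(\mathcal P_0)$.

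*Case 1: $b\ge4\log(2n)$.* Put $g=\min\{H,2n\}$, and call layer $t$ good if $\mathcal P_t$ refines $\operatorname{ref}(\mathcal P_{t-1})$. Two nodes separated by $\operatorname{ref}(\mathcal P_{t-1})$ have different states or different multisets of neighbor states. By (∗), the layer fails with probability at most $(2n)^22^{-b}\le2^{-b/2}$, which proves (a). By monotonicity, after $j$ good layers the current partition refines $\operatorname{ref}^j(\mathcal P_0)$. Since $\operatorname{ref}^{2n}(\mathcal P_0)$ is stable, (b) follows.

*Case 2: $b<4\log(2n)$.* Put $g=2n$, and call layer $t$ good if $\mathcal P_{t-1}$ is stable or $\mathcal P_t\ne\mathcal P_{t-1}$. If $\mathcal P_{t-1}$ is not stable, two nodes in one class have different multisets of neighbor states. Applying (∗) to this one pair proves (a). The partition can be strictly refined at most $2n-1$ times, so if $2n$ layers are good then some $\mathcal P_t$ is stable. By monotonicity, a stable refinement of $\mathcal P_0$ refines $\operatorname{ref}^H(\mathcal P_0)$, which proves (b). In this case
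$$g=2n\le8n\log(2n)/b\le8\Lambda/b.$$

Set $d=100g+\lceil9K/b\rceil$, which has the claimed order in both cases. If $X_u^{(d)}=X_{u'}^{(d)}$, then by (b) some $d-g$ layers all fail to be good. Since $g\le d/100$, we have $\binom dg\le(ed/g)^g\le(100e)^{d/100}\le2^{d/10}$. By (a),
$$\Pr\big[X_u^{(d)}=X_{u'}^{(d)}\big]\le\binom dg2^{-b(d-g)/2}\le2^{d/10-0.495bd}\le2^{-bd/3}\le2^{-3K}.$$
There are at most $2^{2K}$ pairs of pointed instances. Hence the functions work for all pairs simultaneously with probability at least $1-2^{-K}>0$. ∎

### B.2 Proof of Theorem 3.2

Fix functions as in Lemma B.1 for $H=h+D$. Then $\tau_{h+D}(u)$ is a function of $X_u^{(d)}$, and this function does not depend on the instance.

The value $\tau_{t+1}(u)$ determines $\tau_t(u)$ and the multiset of values of $\tau_t$ on $N(u)$. By induction on $j$, the value $\tau_{h+j}(u)$ therefore determines both $\tau_h(u)$ and the set $\{\tau_h(v):\operatorname{dist}(u,v)\le j\}$. For $j=D$ this set is
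$$\mathcal T=\{\tau_h(v):v\in V(G)\},$$
which is the same for every node.

Fix a total order on all possible values of $\tau_h$. The decoder maps $X_u^{(d)}$ to the rank of $\tau_h(u)$ in $\mathcal T$. The rank lies in $[n]\subseteq[C]$, and two nodes have equal ranks exactly when their values of $\tau_h$ agree. The depth is $O(\min\{h,n\}+D+K/b)$. ∎

### B.3 Proof of Corollary 3.3

Both upper bounds follow from Theorem 3.2.

**The Term $\min\{h,n\}$.** Take a path on $\lfloor n/2\rfloor$ nodes, add one node adjacent to all of them, and use the constant coloring. This graph belongs to $\mathcal G(n,m,D)$. For a path node $v$, let $\delta(v)$ be its distance along the path to the nearer end. By induction on $t$, the coloring $\chi^{(t)}$ partitions the path nodes by $\min\{\delta(v),t\}$.

The output of an anonymous network of depth $d$ is constant on the classes of $\chi^{(d)}$. If $d<\min\{h,n/5\}$, nodes with $\delta=d$ and $\delta=d+1$ therefore get the same output, although $\chi^{(h)}$ separates them. Hence $d=\Omega(\min\{h,n\})$. Together with Theorem 3.1, this proves part 1. It also proves part 2 when $n\log C\le2\Lambda$.

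**The Term $n\log C$.** Suppose $n\log C>2\Lambda$, so that $C\ge n^2$. Take two stars with $k=\lfloor n/5\rfloor$ leaves each, and join their centers by a path with $\ell$ edges, where $\ell$ is as in Appendix A. Alice and Bob each hold a $k$-element subset of $[C]$ and color their leaves with its elements. All other nodes get color $1$.

The centers have the same value of $\tau_h$ exactly when the two subsets are equal. Simulating the network across one path edge and comparing the two outputs gives
$$\tfrac k2\log C\le\log\binom Ck\le2db+\lceil\log C\rceil+1.$$
As before, $2db$ can be omitted if $d<\ell$. Thus $d=\Omega(D+n\log C/b)$, which completes part 2. ∎

## Appendix C. The Relabeling Problem and Proof of Theorem 3.5

### C.1 The Relabeling Problem

In the problem $\mathrm{Relabel}(k,M,C)$, Alice holds $x\in[M]^k$ and Bob holds $y\in[M]^k$. After communicating, Alice privately outputs $\alpha\in[C]^k$ and Bob privately outputs $\beta\in[C]^k$. They succeed if each vector has distinct entries and
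$$\alpha_i=\beta_j\iff i=j\text{ and }x_i=y_i.$$

Throughout this subsection, $\gamma=10^{-6}$, $k$ is sufficiently large, and $k\le C\le2^{\gamma k}$. We write $\mu$ for the uniform probability measure on $[M]^k$. We first show that birthday collisions survive both conditioning the inputs and changing many labels.

**Lemma C.1.** *Let $g_1,\dots,g_k:[M]\to[C]$, and let $\mathcal X,\mathcal Y\subseteq[M]^k$ each have measure at least $2^{-2\gamma k}$. Suppose each $x\in\mathcal X$ is assigned a vector in $[C]^k$ with distinct entries that differs from $(g_i(x_i))_i$ in at most $0.45k$ positions. Let $A(x)$ be its set of entries. Suppose the same holds for each $y\in\mathcal Y$, with set of entries $B(y)$. Then for independent uniform $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$\Pr[A(x)\cap B(y)=\emptyset]\le\exp\Big(-\frac{k^2}{41000\,C}\Big).$$

*Proof.* Let $\nu$ be the distribution of $g_i(\xi)$ for uniform $i\in[k]$ and $\xi\in[M]$. Fix $U\subseteq[C]$ with $\nu(U)\ge1/2$. For $x\sim\mu$, Hoeffding's inequality shows that fewer than $0.475k$ indices satisfy $g_i(x_i)\in U$ with probability at most $e^{-k/800}$. Conditioning on $\mathcal X$ and discarding at most $0.45k$ changed positions gives
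$$\Pr_{x\in\mathcal X}\big[|A(x)\cap U|<k/40\big]\le\eta:=2^{2\gamma k}e^{-k/800}.\tag{4}$$
The same bound holds for $B(y)$.

Let $t=\lfloor40C/k\rfloor+1\le41C/k$. Draw $x^1,\dots,x^t$ independently and uniformly from $\mathcal X$. Put $U_j=A(x^1)\cup\dots\cup A(x^j)$ and $U_0=\emptyset$. Whenever $\nu(U_{j-1})<1/2$, we can apply (4) to the complement of $U_{j-1}$. So sample $j$ then adds at least $k/40$ new elements, except with conditional probability at most $\eta$. Since $tk/40>C$, not all $t$ samples can add that many. Hence $\Pr[\nu(U_t)<1/2]\le t\eta$.

If $\nu(U_t)\ge1/2$, then $B(y)$ misses $U_t$ with probability at most $\eta$. By Jensen's inequality,
$$\Pr[A(x)\cap B(y)=\emptyset]^t\le\mathbb E_y\Big[\Pr_x[A(x)\cap B(y)=\emptyset]^t\Big]=\Pr[U_t\cap B(y)=\emptyset]\le(t+1)\eta.$$
Finally, $t+1\le42C/k\le2^{\gamma k}$, so $(t+1)\eta\le e^{-k/1000}$. Taking $t$-th roots proves the lemma. ∎

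**Lemma C.2.** *Let $M\ge kC$. Suppose a public-coin protocol for $\mathrm{Relabel}(k,M,C)$ communicates at most $\gamma k$ bits and fails with probability at most $\varepsilon\le1/6$ on every input. Then $\varepsilon C\ge\gamma k^2/2$.*

*Proof.* Draw $x$ and $y$ independently from $\mu$. Let $\pi$ consist of the public coins and the transcript. Given $\pi$, the inputs are independent and uniform on the sides of a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$. On this rectangle, $\alpha$ is a function of $x$ and $\beta$ is a function of $y$.

**Step One: Most Coordinates Stay Nearly Uniform.** For a triple $(\pi,i,\xi)$, define
$$\phi=M\Pr[x_i=\xi\mid\pi],\qquad\psi=M\Pr[y_i=\xi\mid\pi],\qquad\theta=\min\{1,\phi\}\min\{1,\psi\}.$$
In what follows, $\mathbb E$ averages over $\pi$ and over independent uniform $i\in[k]$ and $\xi\in[M]$. We have $\mathbb E\phi=\mathbb E\psi=1$ and $\theta\le\min\{\phi,\psi,\phi\psi\}$.

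The entropy of the transcript given the coins is at most $\gamma k$, so
$$\mathbb E\log\frac1{\mu(\mathcal X_\pi)\mu(\mathcal Y_\pi)}\le\gamma k.$$
By subadditivity of entropy, the relative entropies of the conditional laws of $x_1,\dots,x_k$ from the uniform law sum to at most $\log(1/\mu(\mathcal X_\pi))$. The total variation distance of the $i$-th law from uniform is the average of $(1-\phi)_+$ over $\xi$. The inequalities of Pinsker and Jensen thus give $\mathbb E(1-\phi)_+\le\sqrt\gamma$, and likewise for $\psi$. Since $1-\theta\le(1-\phi)_++(1-\psi)_+$,
$$\mathbb E\theta\ge1-2\sqrt\gamma.\tag{5}$$

**Step Two: A Common Labeling Rule.** Let $\lambda_A$ be the law of $\alpha_i$ given $\pi$ and $x_i=\xi$. Let $\lambda_B$ be the law of $\beta_i$ given $\pi$ and $y_i=\xi$. Choose these laws arbitrarily when the condition has probability zero.

Fix $i$ and condition the uniform inputs on $x_i=y_i$. Under this distribution, the event that the run produces $\pi$ and $x_i=y_i=\xi$ has probability $\Pr[\pi]\,\phi\psi/M$, where $\Pr[\pi]$ refers to the unconditioned inputs. Given this event, $\alpha_i$ and $\beta_i$ are independent with laws $\lambda_A$ and $\lambda_B$. The protocol fails if they differ. Averaging over $i$ gives
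$$\mathbb E\big[\phi\psi\,(1-\langle\lambda_A,\lambda_B\rangle)\big]\le\varepsilon.\tag{6}$$

Let $g_i^\pi(\xi)$ be a color that maximizes $\lambda_A+\lambda_B$. Put $e_A=1-\lambda_A(g_i^\pi(\xi))$ and $e_B=1-\lambda_B(g_i^\pi(\xi))$. Then
$$\langle\lambda_A,\lambda_B\rangle\le\Big\|\frac{\lambda_A+\lambda_B}2\Big\|_2^2\le\Big\|\frac{\lambda_A+\lambda_B}2\Big\|_\infty=1-\frac{e_A+e_B}2.$$
Together with (6) and $\theta\le\phi\psi$, this gives $\mathbb E[\theta(e_A+e_B)]\le2\varepsilon$. Return to independent inputs and a uniform index $i$. By (5),
$$\begin{aligned}\Pr[\alpha_i\ne g_i^\pi(x_i)]+\Pr[\beta_i\ne g_i^\pi(y_i)]&=\mathbb E[\phi e_A+\psi e_B]\\&\le\mathbb E[\theta(e_A+e_B)]+\mathbb E[\phi-\theta]+\mathbb E[\psi-\theta]\\&\le2\varepsilon+4\sqrt\gamma\le0.3375.\end{aligned}$$
Call a party *faithful* if its output deviates from the rule $g^\pi$ in at most $0.45k$ positions. By Markov's inequality, both parties are faithful with probability at least $1-0.3375/0.45=1/4$.

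**Step Three: Collisions.** Let $F$ be the event that the $2k$ output labels are not all distinct, and put $\zeta=k^2/(41000C)$. Let $\mathcal X'_\pi\subseteq\mathcal X_\pi$ contain the inputs on which Alice is faithful and outputs distinct labels. Define $\mathcal Y'_\pi$ in the same way. The event that both parties are faithful splits into three parts.

- One party repeats a label. Then $F$ holds.
- The inputs lie in a rectangle $\mathcal X'_\pi\times\mathcal Y'_\pi$ of measure less than $2^{-2\gamma k}$. There are at most $2^{\gamma k}$ transcripts for each value of the coins, so this part has probability at most $2^{-\gamma k}$.
- The inputs lie in a rectangle $\mathcal X'_\pi\times\mathcal Y'_\pi$ of measure at least $2^{-2\gamma k}$. Conditional on $\pi$ and on this rectangle, Lemma C.1 shows that $F$ has probability at least $1-e^{-\zeta}$.

Hence $\Pr[F]\ge(\frac14-2^{-\gamma k})(1-e^{-\zeta})$.

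The event $F$ is a failure unless $x_i=y_i$ for some $i$, which has probability at most $k/M\le1/C$. Moreover, $1-e^{-\zeta}\ge\frac12\min\{1,\zeta\}$, while $1/C\le\min\{1/k,\ 41000\zeta/k^2\}$. For large $k$ it follows that
$$\varepsilon\ge\Pr[F]-1/C\ge(1-e^{-\zeta})/5.$$
Since $\varepsilon\le1/6$, we get $\zeta\le-\ln(1-5\varepsilon)\le5\varepsilon/(1-5\varepsilon)\le30\varepsilon$. Thus $\varepsilon C\ge k^2/1230000\ge\gamma k^2/2$. ∎

### C.2 Proof of Theorem 3.5

Use the graphs of Appendix A.1 with
$$s=\lceil3a+3\rceil,\qquad q=\lceil n^{1/3}\rceil,\qquad k=\lfloor n/(100s)\rfloor.$$
For large $n$ we have $r\le3\sqrt k\le k$, $k\le C\le2^{\gamma k}$ and $M\ge n^{a+1}\ge kC$. The graph has at most $n$ nodes. By (1), it has at most $47ks+\ell\le n$ edges. Hence $G_{x,y}\in\mathcal G(n,n,D)$.

Alice and Bob use the simulator's seed as public coins and run it once on the degree coloring. Each outputs the colors of its own rows. By part 1 of Lemma A.1, this solves $\mathrm{Relabel}(k,M,C)$ with failure probability at most $p_f$.

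Choose $c=c(a)$ so that $cn^2<\gamma k^2/2$ for all large $n$. Lemma C.2 then shows that the protocol must use more than $\gamma k$ bits. By Lemma A.2 it uses $O(\sqrt k\log k)+2db$ bits, and only $O(\sqrt k\log k)$ bits if $d<\ell$. Therefore $d\ge\ell\ge D/3$ and $db=\Omega(k)=\Omega_a(n)$. ∎

## Appendix D. Proof of Theorem 3.6

We first allow unlimited shared randomness and achieve failure probability at most $p_f/2$. Let $W=\lceil\log(4n^2/p_f)\rceil$.

A node can compute the sum of its neighbors' $O(W)$-bit vectors in $O(1+W/b)$ layers, by summing $b$ coordinates per layer. These coordinate sums also give the sum of the integers that the vectors represent in binary.

**Fingerprints.** Choose a uniformly random $f:[C]\to\{0,1\}^W$. Each node $u$ computes $(\chi(u),\sum_{v\in N(u)}f(\chi(v)))$. It applies a second, independent random function to this pair and obtains a fingerprint $\xi_u\in[2^W]$.

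Equal WL-types give equal fingerprints. By (∗), two distinct types collide with probability at most $2\cdot2^{-W}$. So some pair collides with probability at most $n^22^{-W}\le p_f/4$. It remains to let every node learn $\Xi=\{\xi_u:u\in V\}$, after which $u$ outputs the rank of $\xi_u$ in $\Xi$.

**Long Messages: $b>W$.** A message has $j=\lfloor b/(W+1)\rfloor$ slots, each holding a fingerprint or an idle symbol. In every layer, a node broadcasts as many known but previously unsent fingerprints as fit.

Fix $\xi\in\Xi$ and a shortest path $v_0,v_1,\dots$ starting at a node with fingerprint $\xi$. We claim that after $t$ layers, $v_i$ has sent either $\xi$ or at least $j(t-i)$ distinct fingerprints. This is clear for $t=0$. For $t\ge1$, suppose $v_i$ has not sent $\xi$.

- If $v_i$ filled all slots in layer $t$, the claim follows from the induction hypothesis for $v_i$.
- Otherwise $v_i$ has sent everything it knew after layer $t-1$. Then $i\ge1$, and $v_{i-1}$ had not sent $\xi$ by layer $t-1$. By induction, $v_{i-1}$ had sent at least $j(t-i)$ fingerprints, and $v_i$ has now sent all of them.

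Since $|\Xi|\le n$, every node knows $\Xi$ after $D+\lceil n/j\rceil=O(D+nW/b)$ layers.

**Short Messages: $b\le W$.** Choose a uniformly random prime $Q\in[2^{4W},2^{4W+1}]$ and a uniformly random $\rho\in\mathbb F_Q$. With the convention $0^0=1$, the nodes run the following recurrence over $\mathbb F_Q$ for $4n$ steps:
$$y_u(0)=0,\qquad y_u(t+1)=\sum_{v\in N(u)}y_v(t)+(\rho+\xi_u)^t.$$
This takes $O(nW/b)$ layers.

Let $\mathbf A$ be the adjacency matrix, and let $\mathbf 1_\xi$ indicate the nodes with fingerprint $\xi$. As formal series in $z^{-1}$,
$$Y_u(z):=\sum_{t\ge0}y_u(t)z^{-t-1}=\sum_{\xi\in\Xi}\frac{F_{u,\xi}(z)}{z-\rho-\xi},\qquad F_{u,\xi}(z):=\big((z\mathbf I-\mathbf A)^{-1}\mathbf 1_\xi\big)_u.$$
Thus $Y_u$ is a proper rational function whose denominator has degree at most $2n$. The difference of two such functions has a denominator of degree at most $4n$, so it vanishes if its first $4n$ coefficients do. Node $u$ can therefore determine $Y_u$.

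The coefficient of $z^{-t-1}$ in $F_{u,\xi}$ counts, modulo $Q$, the walks of length $t$ from $u$ to a node with fingerprint $\xi$. By connectivity, for each pair $(u,\xi)$ some such count with $t<n$ is a positive integer at most $n^n$. These at most $n^2$ integers have at most $n^3\log n$ prime divisors in total. By Chebyshev's estimate there are $\Omega(2^{4W}/W)$ choices of $Q$. So for large $n$, every $F_{u,\xi}$ is nonzero except with probability $p_f/8$.

Assume this holds, and write each $F_{u,\xi}$ over the denominator $\det(z\mathbf I-\mathbf A)$. This denominator and all the numerators have at most $2n^3$ roots in total. The set $\rho+[2^W]$ contains one of these roots with probability at most $2n^32^W/Q\le p_f/8$. If it contains none, the poles of $Y_u$ in $\rho+[2^W]$ are exactly the elements of $\rho+\Xi$, for every $u$. Every node thus learns $\Xi$, and the total failure probability is at most $p_f/2$.

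**Reducing the Randomness.** We apply Newman's sampling argument [14]. Draw $T$ independent parameter choices from the distribution above. For a fixed instance, the Chernoff bound shows that more than $p_fT$ of them fail with probability at most $e^{-p_fT/6}$.

There are $2^{O(n^2+n\log C)}$ instances. Hence for a suitable power of two $T=O(n^2\log C/p_f)$, some list of $T$ choices has failure fraction at most $p_f$ on every instance. Selecting uniformly from this list takes $R=\log T=O\big(\log\frac{n\log C}{p_f}\big)$ random bits. ∎
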